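\documentclass{llncs}
\usepackage{amssymb,amsmath}

\newcommand\G{\mathcal{G}}
\newcommand\OPT{\mathrm{OPT}}
\newcommand\PoS{\mathrm{PoS}}
\newcommand\E{\mathbb{E}}

\begin{document}

\title{Local Cost Sharing in the Aspnes Inoculation Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine how far payments must travel for cost sharing to give a good equilibrium in the Aspnes inoculation model. Fix an inoculation cost $C$ and an infection loss $L>C$. If nodes contribute only to inoculations within distance $r\geq 1$, the worst-case price of stability over connected $n$-node networks is $\Theta(1+\sqrt n/r)$, against $\Theta(n)$ without cost sharing. We also give the bound, tight up to absolute constants, for arbitrary $C$ and $L$.
\end{abstract}

\section{Introduction}
The inoculation game of Aspnes, Chang and Yampolskiy \cite{ACY} is played by the $n$ nodes of a connected undirected graph $\G$. A node may inoculate itself at cost $C>0$. A virus then starts at a uniformly random node and spreads along every path of uninoculated nodes, and each node it infects loses $L>0$.

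If $J$ is the inoculated set, let $\G_J$ be the graph with $J$ deleted. Let $k_v=k_v(J)$ be the size of the component of $\G_J$ containing $v$, with $k_v=0$ for $v\in J$. The expected loss of $v$ is $Lk_v/n$. Throughout we multiply all costs by $n/L$, so that this loss is $k_v$ and an inoculation costs
\[
t=nC/L\ .
\]
Writing $Q(J)=\sum_v k_v(J)$ for the sum of the squared component sizes, the \emph{social cost} of $J$ is
\begin{equation}\label{eq:social}
t|J|+Q(J)\ .
\end{equation}
Its minimum is denoted $\OPT$.

In the cost-sharing version of the game, due to Collins \cite{Collins}, each node $v$ chooses a contribution $a^v_u\geq 0$ toward each node $u$. Node $u$ is inoculated when $\sum_v a^v_u\geq t$, and $v$ bears the cost $k_v+\sum_u a^v_u$. The social cost is the sum of these costs. It is at least (\ref{eq:social}), with equality when no money is wasted. For fixed $L>C$, Collins showed that cost sharing makes the best equilibrium on a cycle cheaper by a factor of order $\sqrt n$.

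\section{Local Cost Sharing}
The equilibrium of \cite{Collins} has nodes paying for inoculations at distance of order $\sqrt n$. A host may be able to make such an arrangement only with hosts near it, so we ask what shorter payments can achieve. A strategy profile has \emph{range $r$} if $a^v_u=0$ whenever the distance from $v$ to $u$ in $\G$ exceeds $r$; a mixed profile must satisfy this with probability one. Range $0$ corresponds to the original game. Let $\PoS_r(n,t)$ be the maximum, over connected $n$-node graphs, of the ratio of the cost of the cheapest pure equilibrium of range $r$ to $\OPT$. Deviations are not restricted, so these are equilibria of the game of \cite{Collins} itself. Our main result (theorem \ref{Th:main}) is that, for all $n\geq3$, $t>0$ and integers $r\geq1$,
\begin{equation}\label{eq:main}
\PoS_r(n,t)=\Theta\left(1+\min\left\{\frac{\sqrt t}{r},\ \sqrt{\frac nr},\ \frac{n^2}{t}\right\}\right)
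\end{equation}
with absolute implied constants. When $L\geq C$ the minimum is $\sqrt t/r$.

For fixed $C$ and $L$, equilibria of the original game are within a factor $O(n)$ of optimal \cite{ACY}, and within $O(\sqrt{nd})$ if the maximum degree is $d$ \cite{CDK,DPR}. We know of no better published bound for cost sharing on arbitrary graphs, and of no earlier study of its range. Other remedies for the inefficiency of the original game change the players' preferences, through friendship \cite{MOSW} or altruism \cite{CDK}. Games with freely chosen contributions have been studied in network design \cite{ADTW} and network cutting \cite{ACH}. Anshelevich and Zhu \cite{AZ} use flows to find stabilizing payments between neighbors in a group formation game, and one step of our construction is likewise a flow argument.

We begin with a necessary condition. Let $\delta_v(J)$ be the increase in $k_v$ caused by de-inoculating all nodes of $J$ within distance $r$ of $v$. In a profile of range $r$, a node $v$ that stops contributing raises $k_v$ by at most $\delta_v(J)$. At equilibrium its expected contribution is therefore at most $\E\,\delta_v(J)$. The contributions add up to at least $t|J|$, which gives the following.

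\begin{lemma}\label{L:nec}
Every pure or mixed equilibrium of range $r$ satisfies
\[
t\,\E|J|\leq \E\sum_v\delta_v(J)\ .
\]
\end{lemma}

\begin{theorem}\label{Th:lower}
For all $n\geq 3$, $t>0$ and integers $r\geq1$, there is a connected $n$-node graph on which every pure or mixed equilibrium of range $r$ has expected social cost at least
\[
\frac1{60}\min\left\{\frac{\sqrt t}{r},\ \sqrt{\frac nr},\ \frac{n^2}{t}\right\}\OPT\ .
\]
The graph can be taken to be a cycle if $t\leq 8nr$, and a tree otherwise.
\end{theorem}
\begin{proof}
We may assume that the minimum exceeds $1$, so $1<t<n^2$ and $r<n$.

Suppose $t\leq 8nr$ and take the cycle. Inoculating every $\lceil\sqrt t\rceil$-th node shows that $\OPT\leq t(n/\sqrt t+1)+n\sqrt t\leq 3n\sqrt t$. If a node $x$ is counted in $\delta_v(J)$, then $v$ is within distance $r$ of the first inoculated node met on walking from $x$ in one of the two directions (possibly $x$ itself). So $x$ is counted for at most $2(2r+1)\leq 6r$ nodes $v$, and lemma \ref{L:nec} gives $\E|J|\leq 6nr/t$. The singletons of $J$ and the components of $\G_J$ partition the cycle into at most $2|J|+1$ sets. By the Cauchy--Schwarz inequality, (\ref{eq:social}) is at least $n^2/(2|J|+1)$. By Jensen's inequality the expected social cost is at least
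\[
\frac{n^2}{12nr/t+1}\geq\frac{nt}{20r}\geq\frac{\sqrt t}{60r}\,\OPT\ .
\]

Now suppose $t>8nr$. We use hubs joined by long paths, as in the price of anarchy example of \cite{DPR}. Put $d=\lfloor t/(2nr)\rfloor\geq4$ and $\ell=2\lceil\sqrt{nr}\rceil$. A \emph{spider} is a hub with $d$ legs, each a path of $\ell$ nodes. Chain $\lceil n/(d\ell)\rceil$ spiders by joining each hub after the first to the far end of a leg of the previous spider. Then delete leaves until $n$ nodes remain. Since $d\geq t/(4nr)$, inoculating the hubs shows that
\[
\OPT\leq t\left(\frac n{d\ell}+1\right)+n\ell\leq t+6n\sqrt{nr}\ .
\]
Hubs are more than $2r$ apart, so a ball of radius $r$ contains at most one hub and at most $(d+2)r+1\leq(d+3)r$ nodes. We always have $\delta_v(J)\leq n$, and $\delta_v(J)=0$ unless $v$ is within distance $r$ of $J$. Hence $\sum_v\delta_v(J)\leq (d+3)nr|J|$. But $(d+3)nr<2dnr\leq t$, so lemma \ref{L:nec} forces $\E|J|=0$. The social cost is then at least $n^2$, which is at least $\frac17\min\{n^2/t,\sqrt{n/r}\}\OPT$. \qed
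\end{proof}

On other graphs even the shortest payments are valuable. The next example raises the factor $\sqrt n$ of \cite{Collins} to the largest possible order.

\begin{theorem}\label{Th:stars}
Fix $L>C$. There is an infinite family of trees on which a pure equilibrium of range $1$ is cheaper by a factor $\Omega(n)$ than every pure or mixed equilibrium of the original game. On no graph does this factor exceed $n$.
\end{theorem}
\begin{proof}
Take $h=\lceil 2L/C\rceil$ stars of $s\geq 2h+1$ nodes each, and join their centers in a path. Then $n=hs$ and $2s\leq t\leq n$. Let each leaf contribute $t/(s-1)\leq 2h$ toward its center. Centers bear no cost, and a leaf bears at most $2h+1$. A leaf that lowers its contribution, or buys a new inoculation, bears at least $s$. So this is an equilibrium, and its cost is at most $(h+1)n$.

Consider an equilibrium of the original game. If nobody inoculates, it costs $n^2$. Otherwise some $u$ inoculates with positive probability, so $\E\,k_u(J\setminus\{u\})\geq t$. The component counted here is covered by the star of $u$ and at most two components of $\G_J$. The largest component of $\G_J$ therefore has expected size at least $(t-s)/2\geq t/4$, and $\E\,Q(J)\geq t^2/16=\Omega(n^2)$.

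Finally, on any graph an equilibrium of the original game costs at most $n\min\{t,n\}$, while $\OPT\geq n\min\{t,1\}$. \qed
\end{proof}

\section{Walls and Cells}
We now show that theorem \ref{Th:lower} is tight. If $t<1$, it is both optimal and an equilibrium for all nodes to inoculate themselves, so assume $t\geq1$. Put
\[
K=\max\left\{1,\ \min\left\{24\sqrt t/r,\ \sqrt{n/r}\right\}\right\}\ .
\]
Fix a set $I$ minimizing (\ref{eq:social}), and call the components of $\G_I$ \emph{blocks}. Every block $B$ has $|B|\leq t$, since inoculating one of its nodes lowers $Q$ by at least $2|B|-1$. Let $\lambda_v=K|B|$ if $v$ lies in the block $B$, and $\lambda_v=0$ if $v\in I$. Thus $\sum_v\lambda_v=KQ(I)$.

The first difficulty is that a node of $I$ may touch a large block at the end of a long thin branch, so that very little of the block can help to pay for it. We cut such branches off with a further set $X$ of nodes, disjoint from $I$. The nodes of $W=I\cup X$ are called \emph{walls}, and the components of $\G_W$ are called \emph{cells}. For a wall $u$, let $\bar u$ consist of $u$ and all cells adjacent to $u$. Let $P_u$ be the set of nodes of $\bar u$ within distance $r$ of $u$; these are its possible payers. For a cell $D$, write $\lambda_D$ for the common value of $\lambda_v$ on $D$.

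The cuts come from the familiar technique of growing a ball until its boundary is thin \cite{Awerbuch}. The additional point is part (\ref{reserve}) below, which gives the new walls payers of their own.

\begin{lemma}\label{L:cells}
We can choose $X$ with $t|X|\leq KQ(I)$, and label every cell \emph{narrow} or \emph{wide}, so that the following hold.
\begin{enumerate}
\item\label{narrow} If a wall $u$ is adjacent to a narrow cell $D$, then $D\subseteq P_u$.
\item\label{wide} If a wall $u$ is adjacent to a wide cell $D$, then $|P_u\cap D|\geq|D|/K$ or $\lambda_D\geq n$.
\item\label{reserve} For each wide cell $D$ there are numbers $y_{v,x}\geq0$, indexed by the walls $x\in X$ adjacent to $D$ and the nodes $v\in P_x\cap D$, such that $\sum_v y_{v,x}=t$ for each $x$ and $\sum_x y_{v,x}\leq\lambda_D$ for each $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
We treat each block $B$ separately, ensuring that $t|X\cap B|\leq K|B|^2$.

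If $|B|\leq Kr$ or $K|B|\geq n$, make $B$ a single wide cell. An adjacent wall has at least $\min\{|B|,r\}$ nodes of $B$ within distance $r$, so (\ref{wide}) holds, and (\ref{reserve}) is vacuous.

Otherwise $Kr<|B|<n/K$. Then $K<\sqrt{n/r}$, and so $K\geq 24\sqrt t/r$. If $r<12$, we have $t\leq K^2\leq K|B|$, and we put all of $B$ in $X$. If $r\geq12$, put $q=\lfloor r/12\rfloor\geq r/24$, so that $t\leq K^2q^2$.

Measuring distances inside $B$, let $Z$ be a maximal subset of $B$ with pairwise distances at least $2q$. For $z\in Z$, let $O_z$ be the set of nodes at distance less than $q$ from $z$. These sets are disjoint, and each has at least $q$ nodes. Call $z$ \emph{heavy} if at least $|B|/K$ nodes are at distance less than $3q$ from it, and in that case put $\rho_z=3q$. Otherwise call $z$ \emph{light}, and choose $\rho_z\in\{2q,\dots,3q-1\}$ so that the set $X_z$ of nodes at distance exactly $\rho_z$ has size at most $|B|/(Kq)$. For light $z$ we then have
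\begin{equation}\label{eq:sphere}
t|X_z|\leq Kq|B|\leq K|B|\,|O_z|\ .
\end{equation}
Let $U_z$ be the set of nodes at distance less than $\rho_z$ from $z$. The sets $U_z$ are connected, have diameter at most $6q-2$, and cover $B$.

Let $H$ be the union of the $U_z$ with $z$ heavy. Call $z$ \emph{kept} if $U_z$ meets or is adjacent to $H$, and let $F$ be the union of the $U_z$ with $z$ kept. Then $F$ contains $H$ and every neighbor of $H$ in $B$. Define
\[
X\cap B=\Big(\bigcup_{z\text{ light}}X_z\Big)\setminus F\ .
\]
Summing (\ref{eq:sphere}) gives $t|X\cap B|\leq K|B|^2$. Observe that if $x\in B\setminus F$ is adjacent to $U_z$ and $z$ is kept, then $z$ is light and $x\in X_z$. Hence the components of $F$ are cells. Label them wide, and label the other cells in $B$ narrow.

A narrow cell avoids $F$ and $X$, so it avoids every $X_z$. It meets some $U_z$, with $z$ necessarily light, and being connected it lies inside that $U_z$. This gives (\ref{narrow}).

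Let a wall $u$ be adjacent to a wide cell $D$. Then $u$ is adjacent to some $U_z\subseteq D$ with $z$ kept, and $U_z$ meets or is adjacent to some $U_{z'}$ with $z'$ heavy. The set $U_{z'}$ lies in $D$ and has at least $|B|/K$ nodes. All of them are within distance $2(6q-2)+2\leq r$ of $u$ in $\G$. This gives (\ref{wide}).

Finally let $x\in X$ be adjacent to a wide cell $D$. By the observation above, we can choose a light $z$ with $U_z\subseteq D$ and $x\in X_z$. Put $y_{v,x}=t/|O_z|$ for $v\in O_z$, and $y_{v,x}=0$ for other $v$. The nodes of $O_z$ are within distance $4q$ of $x$. Since the sets $O_z$ are disjoint, (\ref{eq:sphere}) gives (\ref{reserve}). \qed
\end{proof}

\section{The Equilibrium}
We inoculate some of the walls, and let the others join cells together into larger components. A node will pay well to keep a large component away, so large components help to finance the walls around them. We build them greedily, subject to a budget that controls the social cost.

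Initially every node is \emph{open}. A node ceases to be open when it is \emph{inoculated}, which happens only to walls, or \emph{frozen}, which means that it stays uninoculated for good. A \emph{region} is a nonempty connected set $A$ of open nodes all of whose outside neighbors are walls. It is thus a union of walls and whole cells. Let $\partial A$ be the set of its open outside neighbors.

We freeze one region $A$ at a time, and inoculate $\partial A$ as we do so. Hence no open node is ever adjacent to a frozen one, and the frozen regions will be the final components. It follows that $\bar u$ is a region for each open wall $u$. So is $A\cup\bigcup_{u\in S}\bar u$, for any region $A$ and any $S\subseteq\partial A$.

When a wall $u$ is inoculated it receives exactly $t$, from nodes of $P_u$. In particular a wall pays for no node but itself. Contributions made according to lemma \ref{L:cells}(\ref{reserve}) are called \emph{reserve} payments, and all others are \emph{ordinary}. An open node is \emph{free} if its ordinary payments so far total less than $t/4$.

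Give a wall $u$ the weight $w_u=K$ if $u\in I$, and $w_u=1$ if $u\in X$. The \emph{credit} of an open node $v$ is
\[
m(v)=\begin{cases}
\lambda_v+2w_vt&\text{if $v$ is a wall,}\\
\lambda_v+\sum_u w_u\,p_{v,u}&\text{otherwise,}
\end{cases}
\]
where $p_{v,u}$ is the ordinary payment made so far by $v$ toward $u$. We extend $m$ and $w$ to sets by summing. The \emph{budget} of a region is
\[
M(A)=m(A)+t\,w(\partial A)\ .
\]
If $A\subseteq A'$ are regions, then $\partial A\subseteq A'\cup\partial A'$. Therefore, with $Y=A'\setminus A$,
\begin{equation}\label{eq:growth}
M(A')\geq M(A)+t\,w(Y\cap W)+m(Y\setminus W)\ .
\end{equation}

A region is \emph{affordable} if $|A|\leq t$ and $|A|^2\leq100M(A)$. Every region contained in a block is affordable, because of the terms $\lambda_v$. This includes every open cell, and $\bar x$ for every open $x\in X$. If no cell is open, each open wall is an affordable region by itself.

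While open nodes remain, let $A$ be a largest affordable region, put $\alpha=|A|$, and perform the first of the following steps that applies. Credits, budgets and freeness are always evaluated at the start of the step.
\begin{description}
\item[Step 1.] If $\alpha>t/5$, extend $A$ to a region $A^+$ that is maximal subject to $|A^+|\leq t$. Each wall in $\partial A^+$ pays $t$ for itself, and $A^+$ is frozen.
\item[Step 2.] If some open wall $u$ has $|\bar u|>2\alpha$, inoculate one such $u$. If $|\bar u|>t$, it pays for itself. Otherwise the free nodes of $P_u$, which include $u$, share the cost equally.
\item[Step 3.] Divide $\partial A$ into three classes. Let $R_0$ consist of the walls in $X$ adjacent to a wide cell outside $A$, let $R_1=\partial A\cap I$, and let $R_2$ be the rest. For each $x\in R_0$, choose such a cell and let its nodes make the reserve payments $y_{v,x}$. For $i=1,2$, pay for each $u\in R_i$ from the free nodes of $P_u\setminus A$, so that no node pays more than $\alpha/4$ in total toward $R_i$. Freeze $A$.
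\end{description}
Step 1 is the greedy de-inoculation used in \cite{ACY}. The wall in step 2 always lies in $I$, because $\bar u$ is not affordable. Hence \emph{nodes of wide cells make ordinary payments only toward walls in $I$}. To show that step 3 can be carried out, we need a supply of free payers. Put $\tau=\min\{n,t\}$.

\begin{lemma}\label{L:free}
Let $S$ be a nonempty set of open walls with $S\subseteq I$ or $S\subseteq X$, and let $\omega$ be their common weight. Let $Y$ consist of $S$ and some cells adjacent to $S$, all of them narrow if $S\subseteq X$. If $Y\cap\bigcup_{u\in S}P_u$ contains $f$ free nodes, then
\[
|Y|\leq\omega f+4m(Y\setminus S)/\tau\ .
\]
\end{lemma}
\begin{proof}
The nodes of $S$ are free and are counted in $f$. For a cell $D\subseteq Y$, choose an adjacent $u\in S$, and let $f_D$ be the number of free nodes in $P_u\cap D$. It suffices to show that $|D|\leq\omega f_D+4m(D)/\tau$.

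If $D$ is narrow, this holds because $D\subseteq P_u$ and each node that is not free has credit at least $t/4$. If $D$ is wide, then $\omega=K$, and each of its nodes that is not free has credit at least $Kt/4$. By lemma \ref{L:cells}(\ref{wide}), either $|D|\leq K|P_u\cap D|\leq Kf_D+4m(D)/t$, or $\lambda_D\geq n$ and so $|D|\leq m(D)/n$. \qed
\end{proof}

Consider step 2 with $s=|\bar u|\leq t$. Since $\bar u$ is not affordable, $100M(\bar u)<s^2$. As $s\leq\tau$, lemma \ref{L:free} with $S=\{u\}$ and $Y=\bar u$ gives $s\leq Kf+s/25$, so $f\geq s/(2K)$. Each share in this step therefore satisfies
\begin{equation}\label{eq:share}
\frac tf\leq\frac{2Kt}s\leq\frac{M(\bar u)}s<\frac s{100}\ .
\end{equation}

\begin{lemma}\label{L:step3}
The payments required in step 3 exist. Every cell $D$ chosen in that step to make reserve payments has $\lambda_D<\alpha/8$.
\end{lemma}
\begin{proof}
In this step $\alpha\leq t/5$, and $|\bar u|\leq2\alpha$ for every open wall $u$. For nonempty $S\subseteq\partial A$, put $Y=(\bigcup_{u\in S}\bar u)\setminus A$ and $b=b(S)=|Y|$. Suppose $b\leq4\alpha$. The region $A\cup Y$ is larger than $A$ and has at most $5\alpha\leq t$ nodes, so $100M(A\cup Y)<(\alpha+b)^2$. Combining this with (\ref{eq:growth}) and $\alpha^2\leq100M(A)$, we obtain
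\begin{equation}\label{eq:maximal}
M(A)<\frac{\alpha^2}4\qquad\text{and}\qquad t\,w(S)+m(Y\setminus S)<\frac{6\alpha b}{100}\ .
\end{equation}

Let $D$ be the cell chosen for $x\in R_0$, and take $S=\{x\}$. Then $2\leq b\leq2\alpha$, and $Y$ lies in the same block as $D$. So $m(Y\setminus S)\geq\lambda_Db/2$, and (\ref{eq:maximal}) gives $\lambda_D<\alpha/8$.

Now fix $i\in\{1,2\}$, and let $\omega$ be the weight of the walls in $R_i$. For $S\subseteq R_i$, let $f(S)$ count the free nodes in $(\bigcup_{u\in S}P_u)\setminus A$. The supply--demand theorem \cite{Gale} says that demands in a bipartite graph can be met if no set of them exceeds the total supply adjacent to that set. We must therefore show that $t|S|\leq\alpha f(S)/4$ for every nonempty $S\subseteq R_i$.

If $b(S)\leq4\alpha$, then lemma \ref{L:free}, (\ref{eq:maximal}) and $\alpha\leq\tau$ give $b\leq\omega f(S)+b/4$. Thus
\begin{equation}\label{eq:payers}
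\omega f(S)\geq b(S)/2\ ,
\end{equation}
and (\ref{eq:maximal}) yields $t|S|<12\alpha f(S)/100$.

If $b(S)>4\alpha$, there is $S'\subseteq S$ with $2\alpha\leq b(S')\leq4\alpha$, because adding one wall raises $b$ by at most $2\alpha$. Applying (\ref{eq:maximal}) and (\ref{eq:payers}) to $S'$ gives $M(A)<\alpha^2/4$ and $\omega f(S)\geq\omega f(S')\geq\alpha$. Hence $t|S|\leq M(A)/\omega<\alpha f(S)/4$. \qed
\end{proof}

Each step reduces the number of open nodes, so the construction terminates. A second difficulty remains. A large region frozen late could swallow most of $\bar u$ for a wall $u$ financed earlier, leaving its payers with no reason to pay. The boundary term in the budget rules this out.

\begin{lemma}\label{L:mono}
The value of $\alpha$ never increases.
\end{lemma}
\begin{proof}
Let $A'$ be a region after some step. It was also a region before that step. Its credit grows only through payments toward walls $u$ that leave $\partial A'$ during the step, and by at most $w_ut$ for each such wall. So its budget has not grown, and if it is affordable now then it was affordable before. \qed
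\end{proof}

\begin{lemma}\label{L:eq}
The contributions form a pure equilibrium of range $r$.
\end{lemma}
\begin{proof}
The range is $r$ by the definition of $P_u$. Every node receives exactly $0$ or $t$. A deviation that inoculates a new node therefore costs at least $t$, and any reduction in a contribution de-inoculates the wall concerned. So it suffices to check two conditions for each node $v$:
\begin{itemize}
\item[(i)] its cost is at most $t$;
\item[(ii)] for each set $S$ of walls to which it contributes, $\sum_{u\in S}a^v_u\leq\Delta$, where $\Delta$ is the increase in $k_v$ when $S$ is de-inoculated.
\end{itemize}

An inoculated wall $v$ pays at most $t$, and only for itself. If it was inoculated in step 1, then $\Delta\geq|A^+\cup\bar v|>t$ by the maximality of $A^+$. In step 2 it pays less than $|\bar v|\leq\Delta$, by (\ref{eq:share}) or because $t<|\bar v|$. In step 3 it pays at most $\alpha/4$, while $\Delta>\alpha$.

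By lemma \ref{L:mono}, all uses of step 1 come first. A node frozen in step 1 thus pays nothing, and the same is true of any frozen wall. Such nodes have $k_v\leq t$.

It remains to consider a node $v$ in a cell $D$ frozen in step 3, so that $k_v\leq t/5$. It makes ordinary payments only in steps at whose start it is free, and at most $t/10$ in any one step. Its reserve payments, if any, total at most $\lambda_D$, which is then less than $t/40$ by lemma \ref{L:step3}. Its cost is at most $t/5+t/4+t/10+t/40<t$, proving (i).

For (ii), note that every wall in $S$ is adjacent to $D$. Let $A_1,\dots,A_h$ be the regions frozen in those uses of step 3 that inoculated a wall of $S$. They are distinct components not containing $v$, and de-inoculating $S$ joins them all to $v$. So $\sum_i|A_i|\leq\Delta$. The ordinary payments of $v$ in these steps total at most $\Delta/2$. Its reserve payments in these steps, if any, total at most $\lambda_D<\max_i|A_i|/8\leq\Delta/8$.

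Let $u_1,\dots,u_j$ be the walls of $S$ inoculated in step 2, if there are any, listed from latest to earliest. Put $s_i=|\bar u_i|$, which is at most $t$ since $v$ contributed. When $u_i$ was processed, $u_1,\dots,u_{i-1}$ were open and adjacent to $D\subseteq\bar u_i$. All these walls have weight $K$, so at that time
\[
s_i^2>100M(\bar u_i)\geq100\,iKt\ .
\]
By (\ref{eq:share}), the payments of $v$ toward them total at most
\[
\sum_{i=1}^j\frac{2Kt}{s_i}\leq\frac{\sqrt{Kt}}5\sum_{i=1}^j\frac1{\sqrt i}\leq\frac25\sqrt{jKt}<\frac{s_j}{25}\ .
\]
When $u_j$ was processed, $v$ was open and $\alpha<s_j/2$. Lemma \ref{L:mono} gives $k_v<s_j/2$, so $\Delta\geq s_j-k_v>s_j/2$. Altogether
\[
\sum_{u\in S}a^v_u\leq\left(\frac12+\frac18+\frac2{25}\right)\Delta\leq\Delta\ ,
\]
proving (ii). \qed
\end{proof}

\begin{theorem}\label{Th:main}
For all $t>0$ and integers $r\geq1$, every connected $n$-node graph has a pure equilibrium of range $r$ whose social cost is
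\[
O\left(1+\min\left\{\frac{\sqrt t}{r},\ \sqrt{\frac nr},\ \frac{n^2}{t}\right\}\right)\OPT\ ,
\]
with an absolute implied constant. Hence (\ref{eq:main}) holds for all $n\geq3$.
\end{theorem}
\begin{proof}
The case $t<1$ was settled above. Otherwise take the equilibrium of lemma \ref{L:eq}, with inoculated set $J$. Since $J\subseteq I\cup X$, lemma \ref{L:cells} gives $t|J|\leq K\,\OPT$.

Each frozen region $A$ satisfies $|A|^2\leq2500M(A)$ at the start of the step that freezes it. For step 1 this follows from $|A^+|<5\alpha$ and (\ref{eq:growth}). Now add up these budgets. The terms $\lambda_v$ contribute at most $KQ(I)$. A frozen wall $u$ contributes a further $2w_ut$. An inoculated wall $u$ contributes at most $w_ut$ through the credits of its payers. It contributes at most $w_ut$ through boundary terms, since it is no longer open once an adjacent region has been frozen. Thus
\[
Q(J)\leq2500\big(KQ(I)+2Kt|I|+2t|X|\big)\leq7500K\,\OPT\ ,
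\]
and the social cost is at most $7501K\,\OPT$.

Also, a node that contributes nothing bears a cost of at most $n$, so every equilibrium costs at most $n^2$. As $\G$ is connected, $\OPT\geq\min\{t,n^2\}$. The ratio is therefore at most $\max\{1,n^2/t\}$ as well. This proves the upper bound, and theorem \ref{Th:lower} gives the lower bound. \qed
\end{proof}

For fixed $L>C$, the worst-case price of stability thus falls from $\Theta(n)$ to $\Theta(\sqrt n)$ as soon as neighbors may share costs. It is $\Theta(1+\sqrt n/r)$ for every $r\geq1$, and the cycle is a worst case up to a constant factor. In particular the range of order $\sqrt n$ used in \cite{Collins} is necessary for a constant ratio on the cycle, and sufficient on every connected graph. Lemma \ref{L:nec} uses only the deviation of contributing nothing, so (\ref{eq:main}) is unchanged if we allow mixed equilibria, or if we also restrict deviations to range $r$. We have not optimized the constants. Our construction uses an optimal set $I$ and largest affordable regions, and we make no claim that it runs in polynomial time.

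\end{document}
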